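# A Short Proof of the Sample Complexity of Safe Learning with Conditional Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if every step it allows can really be taken and has the predicted outcome. Mordoch, Scala, Stern, and Juba showed that their Conditional-SAM algorithm learns safe models with conditional effects from an asymptotically optimal number of trajectories, provided that antecedents have bounded size. We give a shorter, self-contained proof. Once "no effect" is treated as one more candidate antecedent, the algorithm allows an action exactly when its surviving preconditions hold and its surviving antecedents agree. Safety and the upper bound each follow in a few lines. The lower bound follows from a domain in which every plan has at most one step. Both bounds come out slightly stronger than the originals.

## 1 Introduction

A planner needs a model of the agent's actions, and one way to obtain it is to learn it from recorded executions. When failures are costly, the learned model should be *safe*, so that its plans work in the real domain. It should also be *approximately complete*, so that most problems still have a plan.

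Conditional effects make these goals hard to reconcile, because an action may have an effect that no recorded execution triggered. Mordoch et al. (2024) studied this problem for antecedents of at most $n$ literals. Their main result has three parts: Conditional-SAM is safe (their Theorem 3.1); for fixed $n$, fluents $F$ and actions $A$, it is approximately complete after

$$O\!\left(\tfrac1\epsilon\left(|A||F|^{n+1}+\log\tfrac1\delta\right)\right)$$

trajectories (their Theorem 4.3); and every safe learner needs this many, up to a constant factor (their Theorem 4.4).

We prove all three parts, for the same algorithm and without using any earlier result. The original analysis follows three data structures, examining the ways a prediction could be wrong and, separately, the ways an action could be blocked. We replace the three structures by one set of surviving tests, and both case analyses by one lemma on unanimity. For the lower bound, a single family of $(n+1)$-element sets replaces the original "flag" and "forbidden" fluents, and no no-op action is needed. We keep two ideas from the original proofs: the final union bound, and the hiding of an unobserved effect.

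## 2 Preliminaries

Let $F$ be a finite set of Boolean fluents, $L$ the set of its $2|F|$ literals, and $A$ a finite nonempty set of actions. A *state* is a set containing one literal of each fluent. A conjunction $c$ is a set of literals, and it *holds* in $s$ if $c\subseteq s$.

An *action model* gives each action a precondition and a set of effects $\langle c,l\rangle$, each with an *antecedent* $c$ and a *result* $l\in L$. An effect with several results is split into one effect per result. When the action is applied in a state satisfying its precondition, the effects whose antecedents hold *fire*. Their results are true in the next state, and all other fluents are unchanged. In the unknown real model $M^*$, each precondition $\mathit{pre}_{M^*}(a)$ is a conjunction. A learned precondition may be any formula.

A *problem* consists of an initial state and a conjunctive goal. Executing a plan in $M^*$ produces a *trajectory*, which we view as a set of triplets $\langle s,a,s'\rangle$ of pre-state, action and post-state.

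**Definition 1 (Safety).** A model $M'$ is *safe* for $M$ if, whenever $M'$ allows $a$ in $s$, so does $M$, with the same next state.

In that case, every plan that solves a problem in $M'$ also solves it in $M$.

### Problem Definition and Assumptions

We use the assumptions of Mordoch et al.:

1. States and actions are observed exactly.
2. In $M^*$, an action has at most one effect with any given result.
3. Antecedents in $M^*$ have at most $n$ literals, and $n$ is known.

We take $1\le n\le|F|$, since longer conjunctions are unsatisfiable. A *learner* is safe if its output is always safe for the real model, whichever model satisfying these assumptions that is.

Let $\mathcal D$ be a distribution over pairs $\langle P,\Pi\rangle$, where the plan $\Pi$ solves the problem $P$ in $M^*$. The learner receives the trajectories of $m$ independent draws. It is *$(\epsilon,\delta)$-complete* if, with probability at least $1-\delta$, the problems that have a plan in its output model have $\mathcal D$-probability at least $1-\epsilon$.

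## 3 Approach

Let $C$ consist of all conjunctions of at most $n$ literals, together with a symbol $\bot$ that holds in no state. Every action $a$ and literal $l$ then have exactly one real antecedent $c^*(l,a)\in C$, where $\bot$ means that $a$ has no effect with result $l$.

**Definition 2 (Tests).** For $a\in A$, $l\in L$ and $c\in C$, a triplet $\langle s,a,s'\rangle$ passes

- the test $(a,l)$ if $l\in s$;
- the test $(a,l,c)$ if both of the following implications are true:

$$l\in s'\setminus s\ \Longrightarrow\ c\text{ holds in }s\ \Longrightarrow\ l\in s'. \tag{1}$$

Triplets of other actions pass these tests automatically. A test *survives* if every observed triplet passes it.

Write

$$\mathit{pre}(a)=\{l:(a,l)\text{ survives}\},\qquad V(l,a)=\{c:(a,l,c)\text{ survives}\}.$$

By the semantics of actions, the real preconditions and antecedents always survive:

$$\mathit{pre}_{M^*}(a)\subseteq \mathit{pre}(a),\qquad c^*(l,a)\in V(l,a). \tag{2}$$

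Call $V(l,a)$ *unanimous in $s$* if all of its members hold in $s$ or none does.

**Example 1.** Let $F=\{x,y\}$ and $n=1$. After we see $a$ leave $\{\neg x,\neg y\}$ unchanged, $V(y,a)=\{\bot,x,y\}$. This set is not unanimous in $\{x,\neg y\}$. If we then see $a$ make $y$ true in that state, only $x$ remains.

### Conditional-SAM Algorithm

We recall the algorithm of Mordoch et al. It keeps a set of candidate preconditions for each action, initially $L$.[^1] It also keeps sets $\mathit{MustBeResult}(a)$, initially empty, and $\mathit{PosAnte}(l,a)$, initially $C\setminus\{\bot\}$. For each observed $\langle s,a,s'\rangle$, it does the following.

1. It deletes the candidate preconditions of $a$ that are not in $s$.
2. For $l\notin s'$, it deletes from $\mathit{PosAnte}(l,a)$ the conjunctions that hold in $s$.
3. It adds $s'\setminus s$ to $\mathit{MustBeResult}(a)$.
4. For $l\in s'\setminus s$, it deletes from $\mathit{PosAnte}(l,a)$ the conjunctions that do not hold in $s$.

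These rules carry out our tests. Rule 1 computes $\mathit{pre}(a)$, Rules 2 and 4 check (1) for conjunctions, and Rule 3 records the failures of (1) for $\bot$. Thus $V(l,a)$ is $\mathit{PosAnte}(l,a)$, with $\bot$ added exactly when $l\notin \mathit{MustBeResult}(a)$.

The output $M'$ omits unobserved actions. An observed action $a$ requires $\mathit{pre}(a)$ and the following *guards*. For each $l\notin \mathit{pre}(a)$ with $\mathit{PosAnte}(l,a)\neq\emptyset$, let $\mathit{PA}$ consist of the members of $\mathit{PosAnte}(l,a)$ that are disjoint from $\mathit{pre}(a)$, and put

$$\mathit{Ante}=\bigwedge_{c\in \mathit{PA}}c,\qquad \mathit{NotAnte}=\bigwedge_{c\in \mathit{PA}}\neg c.$$

- If $l\in \mathit{MustBeResult}(a)$, then $a$ receives the effect $\langle \mathit{Ante},l\rangle$ and the guard $l\vee \mathit{NotAnte}\vee \mathit{Ante}$.
- Otherwise, $a$ receives only the guard $l\vee \mathit{NotAnte}$.

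The original pseudocode also applies unit propagation, and omits the first guard when $|\mathit{PA}|=1$, where it is a tautology. Neither step changes the meaning of $M'$.

**Lemma 3.1 (Unanimity).** *$M'$ allows $a$ in $s$ if and only if $\mathit{pre}(a)\subseteq s$ and $V(l,a)$ is unanimous in $s$ for every $l\notin s$. The results that then fire are the literals $l\notin \mathit{pre}(a)$ for which all members of $V(l,a)$ hold in $s$.*

*Proof.* We may assume $\mathit{pre}(a)\subseteq s$, since both sides require it. Then $a$ was observed, as otherwise $\mathit{pre}(a)=L$. The literals of $\mathit{pre}(a)$ are true in $s$ and in every observed pre-state of $a$. Removing them from a conjunction therefore changes neither its value in $s$ nor its survival. So, in $s$, *Ante* says that all members of $\mathit{PosAnte}(l,a)$ hold, and *NotAnte* says that none does.

Adding $\bot$ makes "all hold" false and leaves "none holds" unchanged. Hence, in both branches, the guard says that $l\in s$ or $V(l,a)$ is unanimous, and $l$ fires exactly when all of $V(l,a)$ holds. The skipped literals impose no condition: each lies in $\mathit{pre}(a)\subseteq s$ or, by (2), has $V(l,a)=\{\bot\}$. ∎

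**Theorem 3.2.** *The model $M'$ is safe for $M^*$.*

*Proof.* Suppose $M'$ allows $a$ in $s$. By (2), so does $M^*$. Since $c^*(l,a)\in V(l,a)$, Lemma 3.1 shows that a result $l$ fires in $M'$ only if it fires in $M^*$. For $l\notin s$, unanimity gives the converse. The two models thus change the same fluents. ∎

## 4 Theoretical Analysis

We begin with the upper bound. Theorem 4.3 of Mordoch et al. is the following statement with an extra term $\ln(3)|F||A|$ inside the parentheses.

**Theorem 4.1.** *For every $\mathcal D$ and $0<\epsilon,\delta<1$, Conditional-SAM is $(\epsilon,\delta)$-complete whenever*

$$m\ \ge\ \frac1\epsilon\left(2\ln(2)\,|F||A|\left(\frac{2|F|e}{n}\right)^{n}+\ln\frac1\delta\right).$$

The idea is that antecedents which all agree with the real outcome must agree with one another.

*Proof.* Suppose a real triplet $\langle s,a,s'\rangle$ passes all surviving tests. Then $\mathit{pre}(a)\subseteq s$. For $l\notin s$, (1) says that each $c\in V(l,a)$ holds in $s$ exactly when $l\in s'$, so $V(l,a)$ is unanimous. Hence $M'$ allows $a$ in $s$, and by safety it predicts $s'$. A plan whose trajectory passes all surviving tests therefore solves its problem in $M'$.

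Call a set of tests *bad* if a random trajectory fails at least one of them with probability greater than $\epsilon$. All tests in a fixed bad set survive with probability at most $(1-\epsilon)^m$. There are $K=2|F||A|(|C|+1)$ tests, so the set of survivors is bad with probability at most $2^Ke^{-\epsilon m}$.

This is at most $\delta$ because, with $r=2|F|/n\ge2$,

$$|C|+1=3+\sum_{i=1}^n\binom{2|F|}{i}\ \le\ \sum_{i=0}^{n+1}\frac{r^nn^i}{i!}\ \le\ (re)^n.$$

Here we used $\binom{2|F|}{i}\le (rn)^i/i!$, and that the terms $i=0$ and $i=n+1$ are at least $2$ and $1$. ∎

For fixed $n$, the next theorem matches this bound up to a constant factor. It is Theorem 4.4 of Mordoch et al. with explicit constants. Their construction assumes $|F|\ge3|A|$, which implies our condition on $|A|$.

**Theorem 4.2.** *Let $|A|<2^{\lfloor|F|/3\rfloor}$ and $0<\epsilon,\delta<1/4$. There are a real model $M^*$ and a distribution $\mathcal D$ for which every safe, $(\epsilon,\delta)$-complete learner, even a randomized one, needs*

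$$m\ \ge\ \frac1{10\epsilon}\left(\frac{|F||A|}{3}\left(\frac{|F|}{3n}\right)^{n}+\ln\frac1\delta\right).$$

The idea is to build many rare problems, each of which can be made unsolvable by an effect that is invisible in all the others.

*Proof.* In this proof we name a state by its true fluents. Split $F$ into a set $R$ of size $\lfloor|F|/3\rfloor$ and a set $Q$ of size $q\ge2|F|/3$. Give each action $a$ its own nonempty subset $R_a\subseteq R$. In $M^*$, the action $a$ requires all of $R$ to be false and makes $R_a$ true. No executable plan has more than one step.

For $S\subseteq Q$, let $P_{a,S}$ be the problem of going from the state $S$ to exactly the state $S\cup R_a$. Its only solution is $\langle a\rangle$. Put $k=n$ if $n\le|F|/3$, and $k=0$ otherwise. Call $P_{a,S}$ *rare* if $|S|=k+1$. The number of rare problems is

$$N=|A|\binom q{k+1}\ \ge\ \frac{|F||A|}{3}\left(\frac{|F|}{3n}\right)^n. \tag{3}$$

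For $k=n$, this follows from $\binom q{n+1}\ge\frac{q-n}{n+1}(q/n)^n$ and $2^n\ge n+1$. For $k=0$, it follows from $|F|<3n$. Let $\mathcal D$ give probability $2\epsilon/N$ to each rare problem, and the remaining $1-2\epsilon$ to one problem with $S=\emptyset$.

Suppose a rare problem $P_{a,S}$ was not drawn. Choose $x\in S$ and modify $M^*$ by giving $a$ the extra effect

$$\text{if all fluents of }S\setminus\{x\}\text{ are true, make }x\text{ false}.$$

The modified model satisfies the assumptions, and $P_{a,S}$ is unsolvable in it. The new effect matters only when $a$ is applied in a state containing $S$, which happens in no other trajectory of $\mathcal D$. Both models thus produce the observed trajectories, so the learner's output is safe for both. In particular, the output has no plan for $P_{a,S}$.

Let $X$ count the draws that are rare. If $X<N/2$, the rare problems not drawn have total probability greater than $\epsilon$. Completeness therefore forces $\Pr[X<N/2]\le\delta$, which gives

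$$2\epsilon m=\mathbb E[X]\ge(1-\delta)\frac N2\ge\frac N3,
\qquad
\delta\ge\Pr[X=0]=(1-2\epsilon)^m\ge e^{-4\epsilon m}.$$

The last step uses $1-t\ge e^{-2t}$ for $0\le t\le1/2$. So $6\epsilon m\ge N$ and $4\epsilon m\ge\ln(1/\delta)$. Adding these and applying (3) proves the theorem. ∎

Taking $n=\lfloor|F|/6\rfloor$ shows that, without a bound on antecedent size, safe learning needs exponentially many trajectories in $|F|$.

## 5 Related Work

The algorithm and the three theorems are due to Mordoch et al. (2024), whose proofs are the only earlier ones we know. They build on Stern and Juba (2017) and Juba, Le, and Stern (2021), who treat unconditional effects. Like ours, all of these upper bounds end with the union bound for finite hypothesis classes (Blumer et al. 1987). Our lower bound takes from Mordoch et al. the hidden effect and the use of dedicated fluents to tell actions apart.

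The other ingredients are also known. Keeping every constraint that the data have not refuted is Valiant's (1984) method for learning $k$-CNF formulas. The sets $V(l,a)$ are version spaces (Mitchell 1982), which Aineto and Scala (2024) applied to action models with unconditional effects. Predicting only when all surviving hypotheses agree is standard in reliable learning (Rivest and Sloan 1988; Kivinen 1989) and in KWIK learning (Li, Littman, and Walsh 2008).

The implications in (1) are the usual explanation-closure and effect axioms (see Reiter 1991). Representing an absent effect by a false antecedent is a common convention, used for example in the learner of Jewett, Solow, and Saisubramanian (2026). Distributions with one heavy point and many light ones appear in the lower bound of Ehrenfeucht et al. (1989). Our rare problems play the role of a star set in the sense of Hanneke and Yang (2015).

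Our contribution is the exact description of Conditional-SAM in these terms, the short proofs it yields, and the simpler hard domain.

## 6 Conclusions and Future Work

Conditional-SAM acts only when its surviving antecedents are unanimous. It is safe because the real antecedent is among them. It is approximately complete because a disagreement on a real transition refutes one of them. The resulting proof removes one term from the upper bound, and the new hard domain extends the lower bound to exponentially many actions.

As in the original work, the theorems concern grounded models, and the two bounds differ by a factor exponential in $n$. Closing this gap when $n$ grows with $|F|$ is a natural next step.

[^1]: The original pseudocode ranges over the literals observed in the trajectories. We read this as both literals of every observed fluent, that is, all of $L$. Safety requires this reading, since a literal never seen to be true may still be the result of an effect. Omitting such literals leaves the learned effects unchanged and only weakens the guards, so Theorem 4.1 holds under either reading.
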